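# A Telescoping Proof of Optimal Single-Vehicle Dispatch with Scheduled and On-Demand Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle that has promised to serve certain rides must decide how to use the time between them. Huang, Fang, Bei and Fang (2019) showed that their algorithm DPDA, which is greedy with respect to the Constrained Spatio-Temporal value function (CST-function), does this optimally under independent random demand. Their argument constructs an optimal policy from the Bellman equation, identifies its values by backward induction, and then decomposes the day at the scheduled rides. We replace these three steps by one telescoping sum. The proof is self-contained and covers every feasible schedule, every starting state, and all randomized, history-dependent policies. Separately, we correct their competitive ratio for accepting scheduled requests when vehicles have different shifts.

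## 1 INTRODUCTION

A ride-hailing platform that takes reservations has two kinds of work. Scheduled rides are known early and, once accepted, are compulsory. On-demand rides are optional, but they appear at random and must be taken immediately. Huang, Fang, Bei and Fang [2019] model this in two stages: reservations are accepted in Stage 1, and vehicles are dispatched around them in Stage 2. Their main theorem (Theorem 1 there) says that the polynomial-time algorithm DPDA solves Stage 2 optimally for one vehicle.

Their proof has four steps. The first three assume a single scheduled request.

1. The Bellman equation, solved along the acyclic graph of states, yields an optimal deterministic policy.
2. The formula defining the CST-function is recognized as the expectation of a maximum.
3. Backward induction identifies the CST-function with the averaged value of the optimal policy.
4. A general schedule is reduced to one decision process per scheduled request. This step is given as a sketch.

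In this paper we keep step 2, which is a short calculation, and remove the other three. We telescope the CST-function along the route of an arbitrary policy for the whole day. This bounds the revenue by a sum with one term per time-location pair, and DPDA attains the bound. Each term either has mean zero or is the same for every policy, so the theorem follows. The argument uses no optimal value function, no backward induction and no result about Markov decision processes.

The complete proof is in Sections 4.1 and 4.2. Section 4.3 and the appendices concern Stage 1 and are independent of it.

## 2 RELATED WORK

The model, the CST-function, DPDA and its optimality theorem are due to Huang et al. [2019], as is the calculation that we reprove as Lemma 1. We know of no later proof of the theorem. Between two reservations, the problem is a stochastic shortest path problem with recourse [Polychronopoulos and Tsitsiklis, 1996]. More precisely, it is a Canadian traveller problem on a directed acyclic graph, which Nikolova and Karger [2008] solve by dynamic programming. That approach corresponds to steps 1–3 above.

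Telescoping a potential along a trajectory is a classical way to verify a policy. It underlies reward shaping [Ng et al., 1999], the performance difference lemma [Kakade and Langford, 2002], and martingale duality in stochastic control [Rogers, 2007; Brown et al., 2010]. We borrow this technique. Our contribution is the observation that the CST-function, although it looks only as far as the next reservation, serves unchanged as a potential for the whole day. It fails the usual mean-zero condition only at scheduled pick-ups, and no policy can avoid those.

Stage 1 is related to online car-sharing with advance bookings [Luo et al., 2018]. Our treatment adapts the lower-bound instance and the blocking intervals of Huang et al. [2019].

## 3 MODEL

Time steps and locations form finite sets. The shortest travel time $\delta(u,v)$ is a positive integer for $u\ne v$, and $\delta(u,u)=0$. A move from $u$ to $v$ takes $\tau(u,v)=\max\{1,\delta(u,v)\}$ steps, so waiting takes one step. (Huang et al. write $\delta$ for both quantities. Waiting must take time for their recursion to terminate.)

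**Requests.** A request $r=(o_r,d_r,t_r,v_r)$ has an origin, a destination, a pick-up time and a value. In Stage 2 the vehicle holds a feasible set of scheduled requests and must serve all of them. The last one, possibly virtual and of value zero, ends its service.

At time $t$, a random number $X_{l,d,t}$ of on-demand requests from $l$ to $d$ appear, each of known value $V_{l,d,t}$. They are lost unless served at once. The variables $X_{l,d,t}$ are independent and have known distributions.

**Actions.** Suppose the vehicle is available at the time-location pair $x=(t,l)$. Its *next request* is the first scheduled request $r$ with $t_r\ge t$. We consider only pairs from which $r$ can be reached on time. They are of two kinds.

- If $t=t_r$, then $x=(t_r,o_r)$ is a *pick-up pair*. The only action is to serve $r$.
- If $t<t_r$, then $x$ is a *free pair*. The vehicle chooses a destination in
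$$D(x|r)=\{d:\ t+\tau(l,d)+\delta(d,o_r)\le t_r\},$$
a set that contains $o_r$. It may relocate to $d$ for reward $0$ or, if $X_{l,d,t}\ge1$, carry a rider there for reward $V_{l,d,t}$.

We write $\mathcal V^a$ for the reward of an action $a$, and $x_a$ for the pair at which it ends. Time increases with every action, and no action skips a pick-up time. The vehicle therefore visits every remaining pick-up pair, whatever it does.

**Policies.** A *state* is a pair together with the requests that can be served there. A *policy* chooses actions using the requests seen so far and, if it wishes, random bits independent of demand. It is *optimal* if it maximizes the expected total reward from every state.

## 4 SOLUTION APPROACHES

### 4.1 CST-FUNCTION

The following recursion is Algorithm 1 of Huang et al., with its loop written as a sum.

**Algorithm 1 (CST-function).** Set $\mathsf{CST}(t_r,o_r|r)=0$. At a free pair $x=(t,l)$ with next request $r$, compute
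$$f_d=\mathsf{CST}(t+\tau(l,d),d\,|\,r)\quad\text{for } d\in D(x|r),\qquad b=\max_d f_d .$$
List the destinations with $V_{l,d,t}+f_d>b$ as $d_1,\dots,d_j$, in nonincreasing order of that quantity. For $i\le j$ put $g_i=V_{l,d_i,t}+f_{d_i}$ and $p_i=\Pr[X_{l,d_i,t}\ge1]$. Put $g_{j+1}=b$ and $p_{j+1}=1$. Return
$$\mathsf{CST}(x|r)=\sum_{i=1}^{j+1} g_i\,p_i\prod_{k<i}(1-p_k).\tag{1}$$

Write $F(x)=\mathsf{CST}(x|r)$, where $r$ is the next request at $x$. Thus $F$ vanishes at pick-up pairs. We also set $F=0$ at the pair where the last scheduled ride ends.

Call $\mathcal V^a+F(x_a)$ the *score* of action $a$, and let $M_x$ be the highest score available at $x$. The variable $M_x$ is defined whether or not the vehicle visits $x$. It depends only on the requests appearing at $x$, and it is a constant if $x$ is a pick-up pair.

An action at a free pair does not change the next request $r$, so its score is $\mathcal V^a+\mathsf{CST}(x_a|r)$.

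**Lemma 1.** *At every free pair $x$, we have $\mathbb E[M_x]=F(x)$.*

*Proof.* List the rides to $d_1,\dots,d_j$, followed by a best relocation. Their scores are $g_1\ge\dots\ge g_{j+1}=b$. The last entry is always available, and no unlisted action scores more than $b$. Hence $M_x$ is the score of the first available entry. By independence, this is entry $i$ with probability $p_i\prod_{k<i}(1-p_k)$. So $\mathbb E[M_x]$ is the sum in (1). ∎

### 4.2 SOLVING STAGE 2

**Algorithm 2 (DPDA).** At a pick-up pair, serve the scheduled request. At a free pair with next request $r$, take an available action maximizing $\mathcal V^a+\mathsf{CST}(x_a|r)$, breaking ties arbitrarily.

In both cases, the action of DPDA at $x$ has score $M_x$.

**Theorem 1** (Huang et al., 2019)**.** *For a single vehicle, DPDA is an optimal policy.*

*Proof.* Fix a starting state, at a pair $x_0$. This fixes $M_{x_0}$ and leaves the distribution of later requests unchanged. Let any policy take actions $a_0,\dots,a_{n-1}$ along the route $x_0,\dots,x_n$, and let $I_x$ indicate that it acts at $x$. Since $F(x_n)=0$, its total reward is
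$$
\begin{aligned}
W&=F(x_0)+\sum_{i=0}^{n-1}\bigl(\mathcal V^{a_i}+F(x_{i+1})-F(x_i)\bigr)\\
&\le M_{x_0}+\sum_{x\text{ later than }x_0} I_x\,\bigl(M_x-F(x)\bigr),
\end{aligned}\tag{2}
$$
with equality for DPDA. Consider a term of the last sum.

- If $x=(t,l)$ is free, then $I_x$ is determined by decisions made before time $t$, so it is independent of $M_x$. By Lemma 1, the term has mean zero.
- If $x$ is a pick-up pair, then $I_x=1$ and $F(x)=0$. The term is the constant $M_x$.

Therefore
$$\mathbb E[W]\ \le\ M_{x_0}+\sum_{\substack{x\text{ a pick-up pair}\\ \text{later than }x_0}}M_x .\tag{3}$$
The right side does not depend on the policy, and DPDA attains it. ∎

The interpretation of the CST-function, which Huang et al. must establish before their theorem, is now a consequence. Suppose that $r$ is the only scheduled request. By (3), the optimal value of a state at a free pair $x$ is $M_x+v_r$. Its average over the requests at $x$ is $\mathsf{CST}(x|r)+v_r$, and this formula also holds at the pick-up pair. An action $a$ at a free pair, followed by optimal play, thus earns $\mathcal V^a+\mathsf{CST}(x_a|r)+v_r$ in expectation. These are the two assertions of their Lemma 1, which leaves out the guaranteed reward $v_r$.

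### 4.3 SOLVING STAGE 1

For completeness we treat the two other theorems of Huang et al., one of which needs a correction.

There are now several vehicles. Each has a *shift*, consisting of a starting pair and an ending pair. Scheduled requests arrive one at a time, and each must be irrevocably assigned or rejected. There is no on-demand traffic, and $v_r=\delta(o_r,d_r)\ge1$. As in the proofs of Huang et al., travel times between distinct locations range from $1$ to $\mu$.

An algorithm is $\gamma$-competitive if its revenue $\mathsf{ALG}$ and the offline optimum $\mathsf{OPT}$ always satisfy $\mathsf{OPT}\le\gamma\,\mathsf{ALG}$.

**Theorem 2** (Huang et al., 2019)**.** *No deterministic algorithm has competitive ratio below $4\mu-1$.*

The algorithm FirstFit scans the vehicles in a fixed order and gives each request to the first one whose schedule stays feasible. It rejects a request only if there is no such vehicle.

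**Theorem 3.** *FirstFit is $(4\mu-1)$-competitive if all vehicles have the same shift. For arbitrary shifts, its competitive ratio is exactly $4\mu$.*

Huang et al. state the bound $4\mu-1$ without a restriction on shifts, but two vehicles suffice to violate it. Theorems 2 and 3 are proved in the appendices.

## 5 CONCLUSION AND FUTURE WORK

The optimality of DPDA rests on two facts. A vehicle commits to visiting a free pair before it sees the demand there, and it has no choice about visiting a pick-up pair. Inequality (2) turns these facts directly into the theorem.

With several vehicles, the best score available to one depends on the requests taken by the others, so Lemma 1 no longer applies. It would be interesting to know whether an approximate form of the lemma gives a guarantee for the sequential multi-vehicle heuristic of Huang et al.

## Appendix A: Proof of Theorem 2

Take the locations to be the integers modulo $2\mu$, with the cycle metric, and count time from $0$. One vehicle $c$ has a shift from $(0,0)$ to $(4\mu-1,-1)$.

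Consider the tour that is at location $s$ at time $s$, for $0\le s\le4\mu-1$. Cut it at times $\mu$, $2\mu$ and $3\mu-1$ into requests $q_1,\dots,q_4$, omitting the empty $q_3$ if $\mu=1$. Each piece lasts at most $\mu$ steps and so is a shortest route. Vehicle $c$ can serve them all, for total value $4\mu-1$.

Let $r$ be the request of value $1$ from $0$ to $-1$ at time $2\mu-1$. Vehicle $c$ can serve $r$ alone, but $r$ conflicts with every $q_i$:

- After $q_1$, location $0$ cannot be reached before time $2\mu$.
- The rides $q_2$ and $r$ overlap in time.
- After $r$, the origin $0$ of $q_3$ cannot be reached before time $2\mu+1$.
- After $r$, the origin $\mu-1$ of $q_4$ cannot be reached before time $3\mu$.

Present $r$ first. If it is rejected, stop, and the ratio is infinite. Otherwise present the $q_i$, which gives $\mathsf{ALG}=1$ and $\mathsf{OPT}=4\mu-1$. ∎

## Appendix B: Proof of Theorem 3

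Give each request $r$ accepted by FirstFit the *window*
$$[\,t_r-(2\mu-1),\ t_r+v_r+(2\mu-1)\,].$$
Its length is $v_r+4\mu-2\le(4\mu-1)v_r$. Let $n(s)$ count the vehicles to which FirstFit assigns a request whose window contains the slot $[s,s+1]$. Then
$$\sum_s n(s)\le(4\mu-1)\,\mathsf{ALG}.\tag{4}$$

We claim that if $q$ is rejected and vehicle $c$ could serve $q$ alone, then the ride $q$ lies within a window of $c$. Feasibility constrains only consecutive items of a schedule, so some request $r$ assigned to $c$ can neither follow nor precede $q$. Since travel times are at most $\mu$,
$$t_q+v_q+\mu>t_r\qquad\text{and}\qquad t_r+v_r+\mu>t_q .$$
All times are integers and $v_q\le\mu$, so $[t_q,t_q+v_q]$ lies in the window of $r$. This proves the claim.

Fix an optimal solution. Its value is the sum, over slots, of the number of its rides in progress.

**Equal shifts.** Suppose that one of its rides in slot $s$ was rejected by FirstFit. Every vehicle could serve that ride alone, so by the claim $n(s)$ is the size of the fleet. Otherwise FirstFit accepted all its rides in slot $s$, necessarily on distinct vehicles. In both cases there are at most $n(s)$ such rides. Now (4) gives $\mathsf{OPT}\le(4\mu-1)\mathsf{ALG}$.

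**Arbitrary shifts.** By the claim, at most $n(s)$ vehicles of the optimal solution carry rejected requests in slot $s$. By (4), these requests have total value at most $(4\mu-1)\mathsf{ALG}$. The other requests of the optimal solution have total value at most $\mathsf{ALG}$. Hence $\mathsf{OPT}\le4\mu\,\mathsf{ALG}$.

**Tightness.** Add to the instance of Appendix A a second vehicle, ordered after $c$, with a shift from $(2\mu-1,0)$ to $(2\mu,-1)$. It can serve $r$ but none of the $q_i$. FirstFit gives $r$ to $c$, rejects every $q_i$, and earns $1$. The optimum gives $r$ to the second vehicle and the $q_i$ to $c$, and earns $4\mu$. ∎
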